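# CHANGE POINT CONFIDENCE DISTRIBUTIONS VIA MINI-BATCH LEARNING OF THE LOCATION PRIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The time-varying hidden Markov model (**TV-HMM**) learns the prior probabilities of change point locations by EM. To save time, each iteration sees only about $S$ of the $N$ observations. We ask what prior such a procedure learns. With full batches it learns a point mass. We prove that with small batches it learns a confidence distribution: for a small change, its quantile intervals have asymptotically exact frequentist coverage. This holds under stationary ergodic noise, including long memory, although the working model assumes independence and no long-run variance is estimated. The quantiles also attain the full-data localization rate, even with one observation per batch on average. For short-memory noise, calibration holds if and only if $S/N\to0$, and the learned prior converges to a discrete measure with Poisson–Dirichlet(2) weights. If instead $S/N\to p_0>0$, the interval spanned by its support has limiting coverage exactly $1-p_0$.

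## 1 INTRODUCTION

Offline change point detection estimates the times at which the distribution of a recorded sequence changes. These times can rarely be recovered exactly, so an estimate needs a statement of its uncertainty. Such statements are difficult to make when the observations are dependent.

In this paper we study a device from *Change Point Detection via Variational Time-Varying Hidden Markov Model*, called the TV-HMM paper below. Its authors give every candidate location a free prior weight, and repeatedly add to these weights the posterior computed from a random subsample. They introduce subsampling to reduce cost and observe that the learned matrices are sparse. Their theory does not describe the effect of subsampling.

Several lines of work are related. The additive update is a form of predictive recursion (Newton, 2002; Martin & Tokdar, 2009), which normally estimates a mixing distribution from independent samples. Its objective is close to the multi-sample predictive losses of Morningstar et al. (2022). Lu et al. (2017) locate changes on a sparse subsample, then recover full accuracy in a second, dense stage. Confidence intervals for locations come from limit laws (Bai, 1997; Cai & Zhou, 2026), the bootstrap (Hušková & Kirch, 2008; Cho & Kirch, 2022), and conformal inference (Hore & Ramdas, 2026).

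However, these intervals rely on independence, exchangeability or finite-range dependence, or else on estimating the effect of weak dependence. Results on predictive recursion do not give the coverage of a prior learned from subsamples of one sequence. We determine that coverage, and find that no mixing condition or dependence estimate is needed. Our contributions are as follows:

1) We identify the limit of mini-batch EM and give exact formulas for both ends of its support.

2) We prove that its quantiles localize the change at the full-data rate, although a batch has gaps of length $N/S$.

3) We prove that small batches give a calibrated prior. For proportional batches, the sampling fraction is the significance level of the support.

4) We find the limiting shape of the learned prior, and extend the results to transition matrices on disjoint windows.

## 2 LOCATION PRIORS LEARNED FROM MINI-BATCHES

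We observe $y_1,\dots,y_N$ with one change point $\tau$. Section 4 treats several.

### 2.1 The Working Model

Let $f_1,f_2$ be positive densities, and put $\ell_i=\log\{f_2(y_i)/f_1(y_i)\}$. Location $t$ assigns $f_1$ to the indices $i\le t$ and $f_2$ to the others. Candidate locations form an integer interval $I\subseteq\{0,\dots,N\}$, which may depend on the data.

A batch $\Omega$ contains each index independently with probability $p=S/N\in(0,1)$. For a prior $\pi$ on $I$, the batch likelihood, evidence and posterior are

$$L_\Omega(t)=\exp\sum_{i\in\Omega,\ i>t}\ell_i,\qquad Z_\Omega(\pi)=\sum_{t\in I}\pi_tL_\Omega(t),\qquad Q_\Omega(t)=\frac{\pi_tL_\Omega(t)}{Z_\Omega(\pi)}.$$

We write $\mathrm E_\Omega$ for expectation over the batch with the data held fixed.

### 2.2 Inference via Mini-Batch EM

---

**Algorithm 1** Mini-batch learning of the location prior

**Input:** log-ratios $\ell_i$; sampling fraction $p$; step size $\eta>0$; positive weights $\nu_t$ summing to one.

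1. Set $\pi=\nu/\sum_t\nu_t$ and draw a fresh batch $\Omega$.
2. **E-Step:** compute $Q_\Omega$ under $\pi$.
3. **M-Step:** set $\nu\leftarrow\nu+\eta Q_\Omega$ and return to step 1.

---

The M-step is that of the TV-HMM paper, but the procedure differs in three ways. The batch size is random with mean $S$. The regime densities are held fixed during the iteration. The E-step is exact, whereas the original sets $Q_\Omega(t)=0$ for $t\notin\Omega$, which caps every long-run weight at $S/N$.

**Proposition 1** (Limit of the Algorithm). *Let $J(\pi)=\mathrm E_\Omega\log Z_\Omega(\pi)$.*

- *If every $\ell_i\neq0$, then $J$ has a unique maximizer, and Algorithm 1 converges to it almost surely.*
- *For any maximizer $\hat\pi$, the smallest and largest support points satisfy*

$$\hat t_-\in\arg\min_{t\in I}\sum_{i\le t}\log(1-p+pe^{\ell_i}),\qquad \hat t_+\in\arg\max_{t\in I}\sum_{i\le t}\log(1-p+pe^{-\ell_i}).$$

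We call a maximizer $\hat\pi$ the *learned prior*. Its quantiles are $\hat q_u=\min\{s:\hat\pi(t\le s)\ge u\}$ for $0<u<1$. At $p=1$, $J$ is maximized by a point mass at the maximum likelihood location.

### 2.3 Theoretical Analysis

Limits are taken as $N\to\infty$, and a *fixed* sequence is one that does not depend on $N$. We regard the data as part of a two-sided sequence.

**A1** (fixed change): The densities $f_1\ne f_2$ are fixed. The sequences $(y_{\tau+i})_{i\le0}$ and $(y_{\tau+i})_{i>0}$ are fixed, stationary and ergodic, with marginal densities $f_1$ and $f_2$. Also $P(\tau\in I)\to1$.

**A2** (small change): For a positive sequence $\delta\to0$ and a random $\kappa=1+o_P(1)$,

$$\ell_{\tau+i}=\kappa\delta\left\{\epsilon_i+\delta\left(\mathbf 1\{i>0\}-\tfrac12+e_i\right)\right\},\qquad \sup_i\frac{|e_i-e_i^\pm|}{M_i}=o_P(1),$$

with $e_i^+$ used for $i>0$ and $e_i^-$ otherwise. The sequence $(\epsilon_i,e_i^-,e_i^+,M_i)$ is fixed, stationary and ergodic, and satisfies:

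- $E\epsilon_0=Ee_0^\pm=0$ and $E\epsilon_0^2=1$;
- $M_0\ge1+|\epsilon_0|+|e_0^\pm|$ and $Ee^{cM_0}<\infty$ for some $c>0$;
- $P(\epsilon_1+\dots+\epsilon_k=0)=0$ for all $k\geq1$.

**A3** (window): Put $\omega(k)=k^{-1}E\max_{0\le j<l\le k}|\epsilon_{j+1}+\dots+\epsilon_l|$. There are integers $n=n_N$ with $\omega(n)=o(\delta)$ and $P(\tau\pm n\in I)\to1$.

**A4** (small batches): $p\to0$. Under **A2**, also $np\delta^2\to0$.

Two examples explain **A2**.

- *Mean shift with estimated parameters.* Let $y_{\tau+i}=\mu+\varsigma(\delta\mathbf 1\{i>0\}+\epsilon_i)$, with noise as in **A2**. Take Gaussian $f_1,f_2$ whose means are estimated to within $o_P(\delta)$ and whose common variance is estimated consistently. Then $e_i^\pm=0$. The estimates may use the same data, and the noise need not be Gaussian.
- *Mean and precision shift in $D$ dimensions.* Let $y_{\tau+i}=\mu_k+\Lambda_k^{-1/2}x_i$ in regime $k$. Here $(x_i)$ is stationary and ergodic, with standard normal marginals and finite-dimensional densities. Use the true densities, and let their parameters differ by $\delta$ times a fixed direction of unit Fisher norm. Taylor expansion gives **A2**, with $\epsilon_i$ the score and $M_i$ a multiple of $1+\|x_i\|^2$. The constants $\pm\frac12$ arise because both Kullback–Leibler divergences equal $\delta^2/2+O(\delta^3)$.

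**Theorem 1** (Location Accuracy). *Fix $u\in(0,1)$.*

- *Under **A1** and **A4**, $\hat q_u-\tau=O_P(1)$.*
- *Under **A2**–**A4**, $P(|\hat q_u-\tau|\le r)\to1$ for all integers $r=r_N$ with $\omega(r)=o(\delta)$. In particular, if $\omega(k)=O(k^{H-1})$ with $H<1$, then $\hat q_u-\tau=O_P(\delta^{-1/(1-H)})$.*

**Theorem 2** (Calibration). *Assume **A2** and **A3**.*

- *Under **A4**, $\hat\pi(t\le\tau)$ converges in distribution to the uniform law on $[0,1]$. For every $\alpha\in(0,1)$,*

$$P\big(\hat q_{\alpha/2}\le\tau\le\hat q_{1-\alpha/2}\big)\to1-\alpha .$$

- *If instead $S/N\to p_0\in(0,1]$, then $P(\tau<\hat t_-)$ and $P(\tau>\hat t_+)$ both tend to $p_0/2$. Hence*

$$P\big(\hat t_-\le\tau\le\hat t_+\big)\to1-p_0 .$$

**Remark**. There is no lower bound on $S$. For independent Gaussian data, the rates $O_P(1)$ and $O_P(\delta^{-2})$ are optimal among procedures that use all the data at once (Verzelen et al., 2023).

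Suppose $\omega(k)\asymp k^{-1/2}$ and $I=\{0,\dots,N\}$. Then **A3** says that $\delta^2\min(\tau,N-\tau)\to\infty$, and $n$ can be chosen to satisfy **A4** whenever $p\to0$. If $p\not\to0$, then along a subsequence $\hat\pi(t\le\tau)=0$ with probability bounded away from zero. So calibration holds exactly when $S=o(N)$.

Fractional Gaussian noise with Hurst index $H>1/2$ has $\omega(k)\asymp k^{H-1}$. There the batch condition becomes $p=o(\delta^{(2H-1)/(1-H)})$.

The main step of the proof shows that a typical batch barely changes $\hat\pi$. The optimality conditions then force $\hat q_u$ to nearly minimize a cumulative sum with drift $-u$ before $\tau$ and $1-u$ after it. Such a minimizer lies to the right of $\tau$ with limiting probability $u$.

## 3 IN-DEPTH ANALYSIS OF THE LEARNED PRIOR

Let $B$ be a two-sided Brownian motion. Let $\pi_\infty$ be the random probability measure whose distribution function is the right derivative of the greatest convex minorant of $B(x)+x^+$. Its quantiles are

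$$X_u=\arg\min_x\{B(x)+x^+-ux\}.$$

**Theorem 3** (Limiting Shape). *Assume **A2**, **A3** and $\omega(k)=O(k^{-1/2})$. Suppose $(\epsilon_i)$ satisfies the functional central limit theorem with variance $\sigma^2>0$. Rescale locations by $t\mapsto\delta^2(t-\tau)/\sigma^2$.*

- *Under **A4**, the rescaled $\hat\pi$ converges in distribution to $\pi_\infty$ in the weak topology.*
- *The measure $\pi_\infty$ is discrete. Read outward from zero, its masses on the left and on the right are*

$$U\beta_j\prod_{l<j}(1-\beta_l)\qquad\text{and}\qquad(1-U)\beta'_j\prod_{l<j}(1-\beta'_l),\qquad j\ge1,$$

*where $U,\beta_j,\beta'_j$ are independent uniform variables. The ranked masses have the Poisson–Dirichlet law with parameter $2$.*

- *If $p\to p_0\in(0,1]$, the rescaled pair $(\hat t_-,\hat t_+)$ converges in distribution to $(X_{p_0/2},X_{1-p_0/2})$. These two limits coincide with probability $p_0^2/(2-p_0)$.*

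All small batch sizes therefore give the same limit, and a few atoms carry most of its mass. This agrees qualitatively with the sparse heat maps in the TV-HMM paper.

Calibration has a cost in length. Appendix D shows that

$$E\big[X_{1-\alpha/2}-X_{\alpha/2}\big]=\frac4{\alpha^2}-\frac4{(2-\alpha)^2}.\tag{1}$$

At $\alpha=0.1$ this is about $399$. The interval of Bai (1997), which requires an estimate of $\sigma^2$, has length about $15.4$ in the same units.

## 4 EXTENSION TO LOCATION TRANSITION MATRICES

Consider $K$ changes and densities $f_1,\dots,f_{K+1}$. Confine the $k$-th location to a window $I_k$, where $I_1<\dots<I_K$ are disjoint and may come from a preliminary segmentation. **TV-HMM** gives $(t_1,\dots,t_K)$ a Markov prior with matrices $\Pi_k$. Define $J$ as before, and let $\hat\pi^{(k)}$ be the learned prior for $(f_k,f_{k+1})$ on $I_k$.

**Theorem 4** (Factorization). *Suppose no log-ratio vanishes. Among all laws on $I_1\times\dots\times I_K$, and hence among Markov laws, $J$ has the unique maximizer $\hat\pi^{(1)}\otimes\dots\otimes\hat\pi^{(K)}$.*

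Thus every row of the optimal $\Pi_k$ that is reached with positive probability equals $\hat\pi^{(k)}$. Theorems 1–3 apply in each window that satisfies their assumptions. Under **A2**–**A4** with $K$ fixed, using level $\alpha/K$ in each window gives simultaneous asymptotic coverage of at least $1-\alpha$.

## 5 CONCLUSION

Subsampling changes what EM learns about a change point. Small batches produce a sparse prior that localizes at the full-data rate and, for small changes, is calibrated under general stationary dependence. Exact calibration is not claimed for fixed changes, and we do not bound the number of iterations. The truncated E-step, overlapping windows and joint updating of the regime densities are left open.

## A PRELIMINARY

### A.1 Cited Results

**Maximal inequalities**: For a stationary sequence $b_j\ge0$, $P(\sup_kk^{-1}\sum_{j=1}^kb_j>x)\le Eb_1/x$. A nonnegative mean-one martingale ever exceeds $x$ with probability at most $1/x$.

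**Robbins & Siegmund (1971)**: Suppose adapted $D_r,\zeta_r\ge0$ satisfy $E[D_{r+1}\mid\mathcal F_r]\le D_r-\zeta_r+c_r$ for summable constants $c_r\geq0$. Then, almost surely, $D_r$ converges and $\sum_r\zeta_r<\infty$.

**Argmin theorem** (Kim & Pollard, 1990): Suppose processes on $\mathbb R^m$ converge in distribution, uniformly on compact sets. Suppose the limit is continuous, diverges to $+\infty$ at infinity, and has a unique minimizer almost surely. Then any tight sequence of minimizers converges in distribution to that minimizer.

**Brownian faces** (Groeneboom, 1983; Pitman & Uribe Bravo, 2012): The convex minorant of $B(x)+\mu x$ on $[0,\infty)$ is piecewise linear. The lengths $l$ and slopes $v<\mu$ of its faces form a Poisson process with intensity $(2\pi l)^{-1/2}e^{-l(\mu-v)^2/2}\,dl\,dv$. The slopes alone have intensity $dv/(\mu-v)$.

**Poisson–Dirichlet laws** (Kingman, 1993): PD($\theta$) is the law of the ranked, normalized jumps of a gamma process on $[0,\theta]$. These are independent of the total. Ranked uniform stick-breaking weights have law PD(1).

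### A.2 Partial Sums

From now on, shift indices so that $\tau=0$. Write $\Sigma_tx=\sum_{0<i\le t}x_i$ for $t\ge0$, and $\Sigma_tx=-\sum_{t<i\le0}x_i$ for $t<0$. Under **A2**, put

$$W_t=\Sigma_t\epsilon,\qquad z_i=\epsilon_i/\delta+\mathbf 1\{i>0\},\qquad C_u(t)=\Sigma_t(z-u)=W_t/\delta+t^+-ut .$$

For $|t|\ge r$, $|W_t|$ is at most the sum of the ranges of $W$ over $\lceil|t|/r\rceil\le2|t|/r$ consecutive blocks of length $r$. The maximal inequality on each side gives

$$P\Big(\sup_{|t|\ge r}|W_t|/|t|>x\Big)\le4\omega(r)/x.\tag{2}$$

Call an array $x$, possibly depending on $N$, *negligible* if

$$\sup_t\big(|\Sigma_tx|-\gamma|t|\big)=O_P(1)\quad\text{for every }\gamma>0 .$$

By the ergodic theorem, this holds if $x$ agrees on each side of zero with a fixed, centered, integrable, stationary ergodic sequence. It also holds if $\sup_i|x_i|e^{-cM_i}=o_P(1)$. Sums and bounded scalar multiples of negligible arrays are negligible.

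The next lemma is a tool for which we claim no novelty. Its Brownian version follows from Stryhn (1996). The proof applies the usual rate-conservation argument to the Lipschitz minorant studied by Abramson & Evans (2014).

**Lemma 1.** *Assume **A2** and fix $v\in(0,1)$. The largest minimizer $s_v$ of $C_v$ on $\mathbb Z$ satisfies $P(s_v>0)\le v$ and $P(s_v<0)\le1-v$. Moreover, $|s_v|\to\infty$ in probability.*

**Proof:** Let $V(t)=\min_s\{W_s/\delta+(s-t)^+-v(s-t)\}$, with largest minimizer $s(t)$. It exists because $W_s/s\to0$. Using $s(t)$ as a candidate at $t\pm1$ gives

$$V(t+1)\le V(t)+v-\mathbf 1\{s(t)>t\},\qquad V(t-1)\le V(t)+1-v-\mathbf 1\{s(t)<t\}.$$

Both $s(t)-t$ and $V(t)-W_t/\delta$ are stationary. In particular, $V(\pm k)/k\to0$ in probability as $k\to\infty$. Average each inequality over $k$ consecutive times. The averaged indicators are bounded and have means $P(s_v>0)$ and $P(s_v<0)$, which proves both bounds.

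The values of $W$ are almost surely distinct. The events that $W$ attains its global minimum at $t$, for $t\in\mathbb Z$, are therefore disjoint and equally likely, hence null. So for each $k$ there is almost surely a $j$ with $W_j<\min_{|s|\le k}W_s$. For small $\delta$, this forces $|s_v|>k$. $\square$

## B OPTIMALITY CONDITIONS

Write $L=L_\Omega$, $Z=Z_\Omega(\hat\pi)$ and $g(t)=\mathrm E_\Omega[L(t)/Z]$. Differentiating $J$ toward a point mass gives $g\le1$ on $I$. Since $\sum_t\hat\pi_tg(t)=1$, equality holds on the support. This is the standard condition for mixture likelihoods (Lindsay, 1983).

Put $a_i=e^{\ell_i}-1$. For $v,G\in[0,1]$ define

$$\psi_i(v)=\frac{a_i}{1+va_i},\qquad h_i(G)=\frac1p\int_{(1-p)G}^{(1-p)G+p}\psi_i(v)\,dv .$$

Both functions are nonincreasing. With $Q_\Omega$ computed under $\hat\pi$, set

$$F_i=\hat\pi(t<i),\qquad w_i=\frac{\mathbf 1\{i\notin\Omega\}\,L(i)}{Z\,\{1+a_iQ_\Omega(t<i)\}},\qquad G_i=\frac{\mathrm E_\Omega[w_iQ_\Omega(t<i)]}{\mathrm E_\Omega w_i}.$$

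**Lemma 2.** *Every support point of $\hat\pi$ minimizes $t\mapsto\sum_{\min I<i\le t}h_i(G_i)$ over $I$.*

**Proof:** If $i\notin\Omega$, then $L(i-1)=L(i)$. Adding $i$ to the batch leaves $L(i)$ unchanged, multiplies $L(i-1)$ by $1+a_i$, and multiplies $Z$ by $1+a_iQ_\Omega(t<i)$. Averaging over the two possibilities gives

$$g(i)=\frac{\mathrm E_\Omega w_i}{1-p}\{1+(1-p)G_ia_i\},\qquad g(i-1)=\frac{\mathrm E_\Omega w_i}{1-p}\{1+(1-p)G_ia_i+pa_i\}.$$

Hence $\log g(i-1)-\log g(i)=p\,h_i(G_i)$. Support points maximize $g$. $\square$

We will use the following *comparison rule*. A minimizer $q$ of a sequence of partial sums remains a minimizer if the summands with $i\le q$ are decreased and those with $i>q$ are increased.

**Proof of Proposition 1:** Every batch has positive probability and the logarithm is strictly concave. So all maximizers give the same $Z_\Omega$ for every $\Omega$. The linear map $\pi\mapsto(Z_\Omega(\pi))_\Omega$ is injective, because $Z_\emptyset$ is the total mass and $Z_{\{i\}}-Z_\emptyset=a_i\pi(t<i)$. This proves uniqueness.

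Convergence follows the argument of Martin & Tokdar (2009). With $\gamma_r=\eta/\{1+(r+1)\eta\}$, the iterates satisfy

$$\pi_t^{r+1}=\pi_t^r\big[1+\gamma_r\{L_\Omega(t)/Z_\Omega(\pi^r)-1\}\big].$$

The ratio $L_\Omega(t)/Z_\Omega(\pi^r)$ is at most $\exp\sum_i|\ell_i|$. Let $D_r=\mathrm{KL}(\hat\pi\,\|\,\pi^r)$. Taylor expansion and $x-1\ge\log x$ give

$$E[D_{r+1}\mid\mathcal F_r]\le D_r-\gamma_r\{J(\hat\pi)-J(\pi^r)\}+O(\gamma_r^2).$$

By Robbins–Siegmund, $D_r$ converges. Since $\sum\gamma_r=\infty$, a subsequence of $\pi^r$ tends to $\hat\pi$. Hence $D_r\to0$.

Finally, $G_i=0$ for $i\le\hat t_-$. By the comparison rule, $\hat t_-$ minimizes the partial sums of $h_i(0)=p^{-1}\log(1-p+pe^{\ell_i})$. Likewise $G_i=1$ for $i>\hat t_+$, and $\hat t_+$ minimizes the partial sums of $h_i(1)=-p^{-1}\log(1-p+pe^{-\ell_i})$. $\square$

**Proof of Theorem 4:** Up to a factor free of the locations, the batch likelihood is $\prod_kL^{(k)}(t_k)$. The factors depend on disjoint parts of $\Omega$, so they are independent. For any joint law $\Pi$, Jensen's inequality gives

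$$J(\Pi)-J\Big(\bigotimes_k\hat\pi^{(k)}\Big)\le\log\sum_{t_1,\dots,t_K}\Pi(t_1,\dots,t_K)\prod_kg^{(k)}(t_k)\le0 .$$

Uniqueness follows as above, since a tensor product of injective linear maps is injective. $\square$

## C PROOF OF THEOREMS 1 AND 2

### C.1 The Effect of One Batch

Work on the event $0\in I$, and divide $L$ and $Z$ by $L(0)$. Let $m_\lambda(t)=\mathrm E_\Omega L(t)^\lambda$ and $c_1=0$.

- Under **A1**, put $b=1/p$, $c_{1/2}=1-\int\sqrt{f_1f_2}$ and $n=0$.
- Under **A2**, put $b=1/(p\delta^2)$ and $c_{1/2}=1/8$.

In this subsection we assume either **A1** and **A4**, or **A2**–**A4**. In both cases $b\to\infty$, $n=o(b)$ and $c_{1/2}>0$.

**Lemma 3.** *For $\lambda\in\{\frac12,1\}$,*

$$\sup_t\frac{\big|\log m_\lambda(t)+c_\lambda|t|/b\big|}{1+|t|/b}\to0\quad\text{in probability.}\tag{3}$$

**Proof:** Put $x_i=e^{-\lambda\ell_i}-1$ for $i>0$ and $x_i=e^{\lambda\ell_i}-1$ for $i\le0$. Then $\log m_\lambda(t)$ is the sum of $\log(1+px_i)$ over the $|t|$ indices between $0$ and $t$.

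Under **A1**, $Ex_i=-c_\lambda$. For $p\le p'\le\frac12$, concavity gives

$$\log(1+p'x_i)/p'\le\log(1+px_i)/p\le x_i .$$

The mean of the left side tends to $-c_\lambda$ as $p'\to0$, by dominated convergence. Applying the ergodic theorem to both bounds proves (3).

Under **A2**, with probability tending to one, $|\ell_i|\le3\delta M_i$ for all $i$. Use $\log(1+px_i)=px_i+O(p^2x_i^2)$ and expand $x_i$ to second order. This yields

$$b\log m_\lambda(t)=-\lambda\kappa W_t/\delta-\tfrac12\lambda(1-\lambda)|t|+\Sigma_tx' .$$

The array $x'$ consists of multiples of $e_i^\pm$ and $\epsilon_i^2-1$, and a remainder bounded by $o_P(1)e^{cM_i}$. It is therefore negligible. By (2), $\sup_{|t|\ge n}|W_t|/(\delta|t|)=o_P(1)$. Also $E\max_{|t|\le n}|W_t|\le2n\omega(n)=o(b\delta)$. These bounds give (3). $\square$

**Lemma 4.** *Fix $u\in(0,1)$. Let $T$ be the smallest interval containing $\hat q_u$ and $[-n,n]$. Then*

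$$\max_{i:\ i-1,\,i\in T}e^{-2|\ell_i|}\,|G_i-F_i|\to0\quad\text{in probability.}$$

**Proof:** It suffices to treat deterministic sequences of data sets for which $[-n,n]\subseteq I$ and the suprema in (3) tend to zero. Indeed, a failure of the lemma would let us select such a sequence violating the conclusion. In this proof, probabilities and norms refer only to the batch.

*Step 1: the evidence tends to one.* Choose $R\to\infty$ so slowly that $m_1(t)\to1$ uniformly on $|t|\le Rb$. Write $Z=Z'+Z''$, where $Z'$ collects these locations.

On each side of zero, $L(t)^{1/2}/m_{1/2}(t)$ is a nonnegative mean-one martingale in $|t|$, so its supremum is tight. By (3), $\sup_{|t|>Rb}m_{1/2}(t)\to0$. Hence $Z''\le\sup_{|t|>Rb}L(t)\to0$ in probability.

Choose events $A$ with $P_\Omega(A)\to1$ and $\mathrm E_\Omega[Z''\mathbf 1_A]\to0$. We have $\mathrm E_\Omega Z'\le1+o(1)$, and optimality gives $\mathrm E_\Omega[1/Z]=g(0)\le1$. Therefore

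$$0\le \mathrm E_\Omega\big[(Z+Z^{-1}-2)\mathbf 1_A\big]\le o(1).$$

So $Z\to1$ and $Z'\to1$ in probability. The bound on $\mathrm E_\Omega Z'$ then gives $\|Z'-1\|_1\to0$, and consequently $\hat\pi([-Rb,Rb])\to1$.

*Step 2: individual likelihoods tend to one.* Put $\bar L=L/m_1$ and $Y=\sum_{|t|\le Rb}\hat\pi_t\{\bar L(t)-1\}$. Step 1 gives $\|Y\|_1\to0$. For $0<t\le Rb$, let $\rho_t=\hat\pi([t,Rb])$ and

$$Y_t=\mathrm E_\Omega\big[Y\mid\Omega\cap(0,t]\big]=\sum_{i=1}^t\rho_i\{\bar L(i)-\bar L(i-1)\}.$$

If $\rho_t>0$, summation by parts gives

$$\bar L(t)-1=\frac{Y_t}{\rho_t}-\sum_{i=1}^{t-1}Y_i\Big(\frac1{\rho_{i+1}}-\frac1{\rho_i}\Big).$$

Since $\rho$ is nonincreasing and $\|Y_i\|_1\le\|Y\|_1$, we obtain $\|\bar L(t)-1\|_1\le2\|Y\|_1/\rho_t$. The same argument applies to the left of zero.

Fix $0<\gamma<\min(u,1-u)$. Between $0$ and either of $\hat q_\gamma,\hat q_{1-\gamma}$, the relevant tail mass is at least $\gamma-o(1)$. So $\|L(t)-1\|_1\to0$ uniformly there. This also holds uniformly on $[-n,n]$, because on that interval

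$$\mathrm E_\Omega\{L(t)^{1/2}-1\}^2=m_1(t)-2m_{1/2}(t)+1\to0 .$$

*Step 3: the posterior is close to the prior.* We know that $Z\to1$ in probability and $g(t)\le1$. Hence, uniformly on the same sets,

$$\|L(t)/Z-1\|_1\le2\,\mathrm E_\Omega\{1-L(t)/Z\}^+\to0 .$$

These sets contain $T$ and have prior mass at least $1-2\gamma$. Thus $\mathrm E_\Omega\sum_t|Q_\Omega(t)-\hat\pi_t|\le4\gamma+o(1)$. As $\gamma$ is arbitrary, this expectation tends to zero.

Finally, $1+a_iQ_\Omega(t<i)$ lies between $e^{-|\ell_i|}$ and $e^{|\ell_i|}$. Therefore, uniformly on $T$,

$$e^{-2|\ell_i|}|G_i-F_i|\le\frac{\|L(i)/Z-1\|_1+\mathrm E_\Omega|Q_\Omega(t<i)-F_i|}{1-p-\|L(i)/Z-1\|_1}\to0 .\qquad\square$$

### C.2 Fixed Changes

The quantile $q=\hat q_u$ is a support point. It satisfies $F_i<u$ for $i\le q$ and $F_i\ge u$ for $i>q$.

Fix $\gamma>0$, and note that $h_i(G)\ge\psi_i(\min\{1,G+p\})$. By Lemmas 2 and 4, outside an event of vanishing probability, $q>0$ implies

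$$\sum_{i=1}^q\psi_i\big(\min\{1,u+\gamma e^{2|\ell_i|}\}\big)\le0 .$$

The summands form a fixed stationary ergodic sequence. They lie between the integrable variable $1-e^{-\ell_i}$ and the constant $1/u$. As $\gamma\to0$, their mean tends to

$$(1-u)\int\frac{(f_2-f_1)^2}{(1-u)f_1+uf_2}>0 .$$

Choose $\gamma$ so that the mean is positive. The last time at which the partial sums are nonpositive is then finite, and its law does not depend on $N$. So $q^+=O_P(1)$. Reversing time and exchanging the densities bounds the negative part. This proves the first claim of Theorem 1. $\square$

### C.3 Small Changes

Call a random integer $q$ a *near-minimizer at level $u$* if there is a negligible array $x$ such that, with probability tending to one,

$$C_u(q)+\Sigma_qx\le C_u(s)+\Sigma_sx\quad\text{for all }|s|\le n.\tag{4}$$

**Lemma 5.** *Assume **A2** and **A3**. Under **A4**, $\hat q_u$ is a near-minimizer at level $u$. If $p\to p_0>0$, then $\hat t_-$ and $\hat t_+$ are near-minimizers at levels $p_0/2$ and $1-p_0/2$.*

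**Proof:** Uniformly in $v\in[0,1]$,

$$\psi_i(v)=\ell_i+(\tfrac12-v)\ell_i^2+O\big(|\ell_i|^3e^{4|\ell_i|}\big).$$

Substituting **A2** gives

$$\frac{\psi_i(v)}{\kappa\delta^2}=z_i-v+e_i^\pm+(\tfrac12-v)(\epsilon_i^2-1)+r_i(v),\qquad\sup_{i,v}|r_i(v)|e^{-cM_i}=o_P(1).\tag{5}$$

Average (5) over $v\in[0,p]$, or over $v\in[1-p,1]$. The claims for $\hat t_\pm$ then follow from Proposition 1.

Now assume **A4**. By Lemma 2 and the comparison rule, $\hat q_u$ minimizes over $T$ the partial sums of

$$\psi_i(u)+\{h_i(G_i)-\psi_i(F_i)\}.$$

Here $h_i(G_i)$ averages $\psi_i(v)$ over values with $|v-G_i|\le p$. By Lemma 4 and (5), the term in braces is bounded by $\kappa\delta^2\,o_P(1)\,e^{cM_i}$ uniformly on $T$. Extend that term by zero outside $T$. Applying (5) at $v=u$ gives (4). $\square$

**Lemma 6.** *Assume **A2** and **A3**, and let $q$ be a near-minimizer at level $u\in(0,1)$. Then $P(|q|\le r)\to1$ whenever $\omega(r)=o(\delta)$. Moreover, $P(q>0)\to u$ and $P(q<0)\to1-u$.*

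**Proof:** Put $d=\min(u,1-u)$. Taking $s=0$ in (4) gives

$$d|q|\le|W_q|/\delta+\tfrac d3|q|+O_P(1).$$

By (2), outside an event of vanishing probability, $|q|>r$ implies $|W_q|/\delta\le d|q|/3$, and hence $r<|q|\le O_P(1)$. But $r\to\infty$, since $\omega(r)\ge E|\epsilon_0|/r$. This proves the first claim.

Fix $0<\gamma<d$ and let $s=s_{u+\gamma}$. The first claim also applies to $s$, so $P(|s|\le n)\to1$. On the event $s<0\le q$, the minimality of $s$ gives

$$C_u(q)-C_u(s)\ge\gamma(q-s)=\gamma(|q|+|s|).$$

By (4), the left side is at most $\frac\gamma2(|q|+|s|)+O_P(1)$. Lemma 1 says that $|s|\to\infty$, so this event has vanishing probability. The same lemma now gives

$$P(q\ge0)\le P(s\ge0)+o(1)\le u+\gamma+o(1).$$

Using $s_{u-\gamma}$ in the same way gives $P(q\le0)\le1-u+\gamma+o(1)$. Let $\gamma\to0$. $\square$

Lemmas 5 and 6 prove the second claim of Theorem 1 and all the coverage statements in Theorem 2. Finally,

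$$P\{\hat\pi(t\le0)\ge u\}=P(\hat q_u\le0)\to1-u$$

for every $u\in(0,1)$, which is the uniform limit. $\square$

## D PROOF OF THEOREM 3

*Structure of the limit.* Take the convex minorants of $B(x)+x^+$ separately on the two half-lines. Their faces form independent Poisson processes. The right slopes have intensity $dv/(1-v)$ on $v<1$, and the left slopes have intensity $dv/v$ on $v>0$.

For $0<v<1$, let $-A_+(v)$ and $-A_-(v)$ be the minima of $B(x)+x^+-vx$ on the right and left half-lines. In terms of faces $(l,v')$,

$$A_+(v)=\sum_{\text{right}}l\,(v-v')^+,\qquad A_-(v)=\sum_{\text{left}}l\,(v'-v)^+ .$$

Both functions are continuous. The first increases strictly and diverges at $1$. The second decreases strictly and diverges at $0$. They therefore cross at a unique point $U$.

For fixed $v$, the variables $A_+(v)$ and $A_-(v)$ are independent exponentials with rates $2(1-v)$ and $2v$. So $P(U<v)=P(A_+(v)>A_-(v))=v$.

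The global minimizer $X_v$ lies on the right for $v>U$ and on the left for $v<U$. Thus $v\mapsto X_v$ is a step function. It jumps at $U$, at the right slopes above $U$, and at the left slopes below $U$. The masses of $\pi_\infty$ are the gaps between these jump points. For fixed $v$, the minimizer is almost surely unique.

The event $\{a\le U<a'\}$ depends only on right faces with slope at most $a'$ and left faces with slope at least $a$. It is independent of the remaining faces. Apply this to the cells of a grid and let the mesh tend to zero. Conditionally on $U$, the right slopes above $U$ and the left slopes below $U$ are then independent Poisson processes with their original intensities.

The maps $v\mapsto-\log(1-v)$ and $v\mapsto-\log v$ turn these into unit-rate processes. This gives the stated stick-breaking weights. The share of $[0,1]$ in the total of a gamma process on $[0,2]$ is uniform, and is independent of the normalized jumps in each half. So the ranked masses have law PD(2).

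*Convergence.* Let $q$ be a near-minimizer at level $u$. By Lemma 6, $\delta^2q$ is tight. The functional limit theorem gives $\liminf_k\sqrt k\,\omega(k)>0$, so $n\delta^2\to\infty$. For any negligible array $x'$,

$$\frac{\delta^2}{\sigma^2}\big\{C_u(t)+\Sigma_tx'\big\}\Big|_{t=\lfloor\sigma^2x/\delta^2\rfloor}\ \Longrightarrow\ B(x)+x^+-ux$$

uniformly on compact sets, jointly for finitely many $u$. Apply the argmin theorem to the sum of these processes, with one coordinate for each level. The rescaled near-minimizers converge jointly to the corresponding $X_u$.

By Lemma 5, this covers the quantiles under **A4** and the support endpoints when $p\to p_0>0$. Every probability measure is within Kolmogorov distance $1/m$ of the empirical measure of its quantiles at levels $(j-\frac12)/m$, $1\le j\le m$. Joint convergence of quantiles therefore gives convergence of the random measures.

*The two formulas.* Put $a=p_0/2$. The equality $X_a=X_{1-a}$ means that no jump point lies in $(a,1-a)$. Conditioning on $U<a$ or $U>1-a$ gives probability

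$$2a\cdot\frac a{1-a}=\frac{p_0^2}{2-p_0}.$$

Finally, $X_v$ is the almost-everywhere derivative of the convex function $\max\{A_+(v),A_-(v)\}$. The mean of this function is $\frac1{2v}+\frac1{2(1-v)}-\frac12$. Convexity justifies differentiating under the expectation, so

$$EX_v=\frac1{2(1-v)^2}-\frac1{2v^2}.$$

This proves (1). $\square$
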